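# Underdamped Langevin MCMC: Sharp lower bounds at every friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far tuning can improve the underdamped Langevin MCMC algorithm of Cheng, Chatterji, Bartlett and Jordan. Consider $m$-strongly log-concave targets on $\mathbb R^d$ with condition number $\kappa$, and measure the 2-Wasserstein error $\varepsilon$ through $\bar\varepsilon=\varepsilon\sqrt{m/d}$. For every friction and step size, the algorithm needs $\Omega(\kappa\bar\varepsilon^{-1}\log\bar\varepsilon^{-1})$ steps in the worst case. This is sharp up to an absolute constant. Overdamped Langevin MCMC attains the same bound, so momentum brings no worst-case gain for this discretization. For two broad families of varying step sizes we prove the bound $\Omega(\kappa/\bar\varepsilon)$, so only the logarithm can be saved. Gaussian targets cannot give these bounds. Our examples make the discretization error in stiff coordinates displace a slow coordinate.

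## 1 Introduction

The underdamped Langevin diffusion with friction $\gamma>0$ is
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla f(x_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}$$
It preserves $p^*\propto e^{-f(x)-|v|^2/2}$, whose position marginal is $\pi\propto e^{-f}$. Cheng, Chatterji, Bartlett and Jordan [1] obtain a sampler by freezing the gradient during each step and solving the rest of (1) exactly. When $mI\preceq\nabla^2f\preceq LI$, they prove that $\tilde O(\kappa^2/\bar\varepsilon)$ steps give error $\varepsilon=\bar\varepsilon\sqrt{d/m}$ in $W_2$, where $\kappa=L/m$. They remove the logarithm by decreasing the step size.

That paper offers its rate as an explanation of why momentum helps. It ends by asking whether $\kappa^2$ can be reduced to $\kappa$, what lower bounds hold, and whether other Langevin equations give better rates. One might even hope for $\sqrt\kappa$, because at friction $\gamma\asymp\sqrt m$ the diffusion converges at the accelerated rate $\sqrt m$ [5, 6]. We show that the algorithm cannot go below $\kappa/\bar\varepsilon$ at any friction.

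The mechanism is as follows. Freezing the gradient for a time $\delta$ injects energy, and a coordinate of curvature $L$ settles at a temperature of about $1+\delta L/(2\gamma)$. On a Gaussian target this costs little in $W_2$, because such coordinates are narrow. In our targets the hot coordinates push on a coordinate of curvature of order $m$, which magnifies the error by $\sqrt\kappa$.

### 1.1 Related Work

Dalalyan and Riou-Durand [2] improved the bound of [1] to $\tilde O(\kappa^{3/2}/\bar\varepsilon)$. Kim, Gruffaz, Park and Durmus [3] extended the analysis to large friction, where the algorithm tends to overdamped Langevin MCMC. Pedrotti and Whalley [4] proved that the overdamped algorithm needs only $O(\kappa\bar\varepsilon^{-1}\log\bar\varepsilon^{-1})$ steps. Our matching upper bound is a consequence of their theorem.

As noted in [4], Gaussian targets show that the factors $\kappa$ and $1/\bar\varepsilon$ are each necessary for the overdamped algorithm. They cannot show that the product is necessary, since $\tilde O(\kappa+\sqrt\kappa/\bar\varepsilon)$ steps suffice on every Gaussian (see [10]). Chen, Pedrotti and Whalley [9] obtain a lower bound of order $\sqrt d/\varepsilon$ for the overdamped algorithm on ridge-separable potentials. One of our examples also has ridge form.

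The closest result for the algorithm of [1] is due to Bou-Rabee [7, Appendix A], who rules out fixed-parameter acceleration by a Gaussian calculation. The main results of [7], and those of Sharma [8], rule out acceleration for schemes with heavy-ball structure. These works bound the time needed to reach the chain's own invariant law. They do not involve its bias, which is the source of our additional factor $1/\bar\varepsilon$. Our bounds concern the frozen-gradient discretization; midpoint discretizations have better dependence on the dimension [11, 12].

We use several classical ideas: the temperature-dependent force exerted by stiff coordinates [14], logarithmically homogeneous barriers [15], the virial theorem, Gaussian interpolation, and Lyapunov functions with a position–velocity cross term [16].

### 1.2 Contributions

Theorem 1 and Proposition 2 show that the optimally tuned algorithm has worst-case complexity $\Theta(\kappa\bar\varepsilon^{-1}\log\bar\varepsilon^{-1})$. At accuracy $\varepsilon=1/\sqrt m$ this is $\Theta(\kappa\sqrt d\log d)$. The lower bound covers arbitrarily small friction, where synchronous coupling is unavailable. Theorems 4 and 5 give the bound $\Omega(\kappa/\bar\varepsilon)$ for varying step sizes, including the schedule of [1]. Theorem 6 shows that the factor $\sqrt d/\varepsilon$ persists when (1) is replaced by a Langevin equation of any order.

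### 1.3 Organization of the Paper

Section 2 states the results. Section 3 treats quadratic potentials. Sections 4 and 5 bound the bias from below at high and low friction, and Section 6 deduces Theorems 1 and 4. An energy estimate and the remaining proofs are in the appendices.

### 1.4 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^d)$ with $mI\preceq\nabla^2f\preceq LI$, and let $x^*$ denote the minimizer. The parameters of the algorithm may depend on $m,L,d,\varepsilon$, but not otherwise on $f$. As in [1], the initial velocity is $v_0=0$. The worst-case relative error after $n$ steps is
$$\mathcal E_n=\sqrt{m/d}\;\sup\big\{W_2(\mathrm{Law}(x_n),\pi):\ f\in\mathcal F,\ |x_0-x^*|^2\le d/m\big\}.$$
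A lower bound on this error also bounds the joint error in $(x,v)$ considered in [1].

## 2 Results

### 2.1 Algorithm

Step $k$ uses a friction $\gamma_k>0$ and a step size $\delta_k>0$. Dropping the index, put
$$\rho=e^{-\gamma\delta},\qquad \beta=\frac{1-\rho}{\gamma},\qquad \alpha=\frac{\delta-\beta}{\gamma},\qquad \eta=\frac\delta\gamma .$$

**Algorithm 1** ([1]). For $k=0,1,\dots$, let $g_k=\nabla f(x_k)$ and
$$x_{k+1}=x_k+\beta v_k-\alpha g_k+\xi_k,\qquad v_{k+1}=\rho v_k-\beta g_k+\xi_k'.$$
The noise is centered Gaussian and independent across steps and coordinates. In each coordinate its covariance is the nonsingular matrix
$$\begin{pmatrix}2\alpha-\beta^2&\beta(1-\rho)\\ \beta(1-\rho)&1-\rho^2\end{pmatrix}.$$

The equation in [1] also has an inverse mass $u$. Rescaling time and velocity turns $(\gamma,u,\delta)$ into $(\gamma/\sqrt u,1,\delta\sqrt u)$ without changing the positions, so we lose nothing by taking $u=1$. The tuning of [1] becomes $\gamma=2\sqrt L$ and $\delta<1/\sqrt L$.

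We will use the elementary relations
$$\alpha+\beta/\gamma=\eta,\qquad \alpha\le\min\{\delta^2/2,\ \eta(1-\rho)\},\qquad \sqrt\rho\,\delta\le\beta\le\delta .$$
For constant friction,
$$x_{k+1}+v_{k+1}/\gamma=x_k+v_k/\gamma-\eta_k g_k+N(0,2\eta_k I). \tag{2}$$

### 2.2 Main Result

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge C$, $0<\bar\varepsilon\le c$ and $d\ge C\log\min\{\kappa,1/\bar\varepsilon\}$. Run Algorithm 1 with any constant $\gamma,\delta>0$. If $\mathcal E_n\le\bar\varepsilon$ for all $n\ge N$, then*
$$N\ge\frac{c\,\kappa}{\bar\varepsilon}\log\frac1{\bar\varepsilon}.$$

**Proposition 2** (proved in Appendix D). *Let $\bar\varepsilon\le1$ and $\gamma\ge8\kappa\sqrt m/\bar\varepsilon$. A constant step size gives $\mathcal E_n\le\bar\varepsilon$ for all $n\ge48\kappa\bar\varepsilon^{-1}\log(8/\bar\varepsilon)$. A decreasing schedule with $\eta_k\le1/L$ gives $\mathcal E_n\le\bar\varepsilon$ for all $n\ge C\kappa/\bar\varepsilon$.*

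**Remark 3.** Proposition 2 takes the friction so large that the algorithm imitates overdamped Langevin MCMC. By Theorem 1, no other constant tuning beats this by more than an absolute factor.

#### 2.2.1 Results with Varying Step Sizes

The next bound holds at each single time $n$, so the schedule may be designed for that horizon.

**Theorem 4.** *Let $d\ge2$ and $60m\le\Lambda\le L$. For every schedule with $\gamma_k^2\ge\Lambda$ and $\eta_k\le1/\Lambda$, and every $n\ge1$,*
$$\mathcal E_n\ge c\min\Big\{1,\frac{\Lambda}{mn}\Big\}.$$

With $\Lambda=L$ this covers the friction of [1] with every sequence of step sizes allowed there, and it matches Proposition 2.

The schedule in [1, Theorem 14] is one infinite sequence that serves all accuracies. For such sequences we can treat every friction.

**Theorem 5** (proved in Appendix B). *Let $d\ge\kappa\ge C$. For every constant friction $\gamma>0$ and every sequence $\delta_k\le1/\sqrt L$ with $\delta_k\to0$,*
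$$\limsup_{n\to\infty}\ n\,\mathcal E_n\ge c\,\kappa .$$

#### 2.2.2 Result for Other Langevin Equations

Let $w=(x,z)\in\mathbb R^d\times\mathbb R^q$, where $q\ge0$ is arbitrary and $z_0\sim N(0,I)$. Let $M_k$ be any deterministic matrices with $M_k+M_k^\top\succeq0$. Step $k$ solves
$$dw=-M_k\begin{pmatrix}\nabla f(x_k)\\ z\end{pmatrix}dt+(M_k+M_k^\top)^{1/2}dB_t \tag{3}$$
for unit time. These are the frozen-gradient versions of the equations in [13] with Gaussian auxiliary variables and state-independent coefficients. They include overdamped, underdamped, preconditioned and higher-order Langevin equations, with arbitrary step sizes.

**Theorem 6** (proved in Appendix C). *Let $f=m|x|^2/2$ and $0<\bar\varepsilon<1$. If scheme (3) satisfies $W_2(\mathrm{Law}(x_n),\pi)\le\bar\varepsilon\sqrt{d/m}$ whenever $|x_0|^2\le d/m$, then*
$$n\ge\frac{(1-\bar\varepsilon)^2}{2\bar\varepsilon(1+\bar\varepsilon)}.$$

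## 3 Quadratic Potentials

On a coordinate of curvature $a$, the noiseless step is the matrix
$$A_k(a)=\begin{pmatrix}1-a\alpha_k&\beta_k\\-a\beta_k&\rho_k\end{pmatrix}.$$
For $k\le j$, let $(P_{jk},Q_{jk})$ be the first row of $A_{j-1}\cdots A_k$, with $(P_{jj},Q_{jj})=(1,0)$. For $k<j$ set
$$T_{jk}=a(\alpha_kP_{j,k+1}+\beta_kQ_{j,k+1})=P_{j,k+1}-P_{jk}.$$
All three are functions of $a$. If the gradient in a coordinate has the form $a(x_k-F_k)$, then
$$x_j=P_{ji}x_i+Q_{ji}v_i+\sum_{i\le k<j}T_{jk}F_k+\text{(a linear function of the noise)}. \tag{4}$$
Comparing means for $f=a|x|^2/2$ gives
$$|P_{n0}(a)|\le\mathcal E_n\qquad(m\le a\le L). \tag{5}$$

**Lemma 7.** *Suppose that $\gamma_k\ge\bar\gamma$ and $4a/\bar\gamma^2+2a\eta_k\le1$ for all $k$. Then $T_{jk}\ge0$, $0\le P_{jk}\le1$ and $0\le Q_{jk}\le2P_{jk}/\bar\gamma$. If $\gamma_k\equiv\bar\gamma$, then also $P_{n0}\ge\prod_{k<n}(1-2a\eta_k)$.*

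*Proof.* We prove $0\le Q_{jk}\le 2P_{jk}/\bar\gamma$ by backward induction on $k$. If it holds at $k+1$, then $T_{jk}\ge0$ and $Q_{jk}=\beta P_{j,k+1}+\rho Q_{j,k+1}\ge0$. Using $\bar\gamma\beta\le1-\rho$ and $\alpha\le\eta(1-\rho)$,
$$\begin{aligned}2P_{jk}-\bar\gamma Q_{jk}&\ge P_{j,k+1}\big(2-2a\alpha-4a\beta/\bar\gamma-\bar\gamma\beta-2\rho\big)\\&\ge P_{j,k+1}(1-\rho)\big(1-2a\eta-4a/\bar\gamma^2\big)\ge0 .\end{aligned}$$
Since $T\ge0$, we have $P\le1$. For constant friction, $T_{jk}\le a(\alpha+2\beta/\gamma)P_{j,k+1}\le2a\eta P_{j,k+1}$, which gives the last claim. ∎

**Lemma 8.** *Let $\gamma,\delta$ be constant, $\kappa\ge24$, and $\mathcal E_n\le\bar\varepsilon\le1/9$ for all $n\ge N$. Then $A(a)^n\to0$ for $a\in[m,L]$, and*
$$\eta L\le6,\qquad N\ge\frac{1}{32m\eta}\log\frac1{\bar\varepsilon}.$$

*Proof.* For $f=a|x|^2/2$ the variance of $x_n$ is bounded. The noise is nonsingular, so $\sum_n|(1,0)A^n|^2<\infty$. The rows $(1,0)$ and $(1,0)A$ are linearly independent, so $A^n\to0$.

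Since $\alpha\rho\le\beta^2/2$,
$$\det A(a)=\rho+a(\beta^2-\alpha\rho)\ge\rho+a\beta^2/2 .$$
Thus $\det A(L)<1$ gives $L\beta/\gamma\le2$. Also $\operatorname{tr}A(L)>-2$ gives $L\alpha\le4$. Adding these gives $\eta L\le6$.

If $\gamma\ge4\sqrt m$, Lemma 7 and (5) give $\bar\varepsilon\ge(1-2m\eta)^N\ge e^{-4m\eta N}$.

Otherwise, apply the Cayley–Hamilton theorem to $A(m)^N$:
$$e^{-\gamma\delta N}\le\det A^N=\operatorname{tr}(A^N)P_{N0}-P_{2N,0}\le3\bar\varepsilon\le\sqrt{\bar\varepsilon}.$$
The claim follows because $\gamma\delta=\gamma^2\eta\le16m\eta$. ∎

## 4 Discretization Bias at High Friction

Throughout this section we assume the hypotheses of Theorem 4, and set $\mu=2m$ and $\lambda=\Lambda/6$. Lemma 7 applies with $\bar\gamma=\sqrt\Lambda$ to every $a\le\lambda$. Define
$$\Theta_n=\sum_{0\le k<j<n}T_{nj}(\mu)\,T_{jk}(\lambda)^2 .$$
The sum over $k$ is the excess variance of a stiff coordinate at time $j$. The weight $T_{nj}(\mu)$ is the response of a slow coordinate to a force applied at that time.

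**Theorem 9.** *For every $n$, $\Theta_n\le C\mathcal E_n$.*

The proof uses an exact formula. It shows that one step from equilibrium cannot decrease the expectation of a convex function.

**Lemma 10.** *Let $f\in\mathcal F$, $x\sim\pi$ and $g=\nabla f(x)$. For $s\in[0,1]$ put $z^s=(x-s\alpha g,-s\beta g)+\zeta^s$, where $\zeta^s$ is an independent centered Gaussian with covariance $\left(\begin{smallmatrix}2s\alpha&s\beta\\s\beta&1\end{smallmatrix}\right)\otimes I$. Then $z^0\sim p^*$, and $z^1$ has the law of one step of Algorithm 1 started from $p^*$. Let $\mathsf D=\alpha\nabla_x+\beta\nabla_v$. For $U\in C^2$ with bounded Hessian,*
$$\mathbb EU(z^1)-\mathbb EU(z^0)=\int_0^1s\;\mathbb E\operatorname{tr}\big(\nabla^2f(x)\,\mathsf D^2U(z^s)\big)\,ds .$$

*Proof.* For $v\sim N(0,I)$, the pair $(\beta v+\xi,\rho v+\xi')$ has the stated covariance with $s=1$. This identifies the endpoints. The intermediate covariances are convex combinations of those at the endpoints.

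Gaussian interpolation gives
$$\tfrac{d}{ds}\mathbb EU(z^s)=\mathbb E\big[(\nabla_x\!\cdot\mathsf DU)(z^s)-\langle g,\mathsf DU(z^s)\rangle\big].$$
Integration by parts against $e^{-f}$ gives
$$\mathbb E\langle g,\mathsf DU(z^s)\rangle=\mathbb E\big[(\nabla_x\!\cdot\mathsf DU)(z^s)-s\operatorname{tr}(\nabla^2f(x)\,\mathsf D^2U(z^s))\big].$$
Subtract and integrate over $s$. ∎

*Proof of Theorem 9.*

**Step 1: the target.** In two dimensions write $x=(X/\sqrt\mu,Y/\sqrt\lambda)$ and set
$$f=\frac{X^2+Y^2}2-\int_0^{X+Y}\varphi(t)\,dt,\qquad \varphi(t)=\frac14\log\frac{1+e^t}{2}.$$
Then $\varphi(0)=0$, $0<\varphi'<1/4$ and $\varphi''>0$. Hence $x^*=0$ and
$$\tfrac12\operatorname{diag}(\mu,\lambda)\preceq\nabla^2f\preceq\operatorname{diag}(\mu,\lambda).$$
Let $U_i(z)=\mathbb E[X_n\mid(x_i,v_i)=z]$. In dimension $d$, take the sum of $\lfloor d/2\rfloor$ copies of $f$, with one more Gaussian coordinate if $d$ is odd. Since $W_2$ dominates the distance between means,
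$$|U_0(0)-\mathbb E_\pi X|\le\sqrt6\,\mathcal E_n . \tag{6}$$

**Step 2: convexity.** Start from $z$ at time $i$, and let $S_j=X_j+Y_j$. By (4),
$$X_j=\ell^X_j+\sum_{i\le l<j}T_{jl}(\mu)\varphi(S_l),\qquad Y_j=\ell^Y_j+\sum_{i\le l<j}T_{jl}(\lambda)\varphi(S_l), \tag{7}$$
where $\ell^X_j,\ell^Y_j$ are linear in $z$ and the noise. The weights are nonnegative, and $\varphi$ is convex and increasing. By induction, $X_j$ and $Y_j$ are convex in $z$ for each realization of the noise. So $U_i$ is convex. It is also $C^2$ with bounded Hessian.

Take $i=k+1$, and let $\mathsf D_Y$ be the second component of the operator $\mathsf D$ of step $k$. We have $\mathsf D_Y\ell^X_j=0$ and $\mathsf D_Y\ell^Y_j=T_{jk}(\lambda)/\sqrt\lambda$. Induction in (7) gives $\mathsf D_YS_j\ge T_{jk}(\lambda)/\sqrt\lambda$. Differentiating $X_n$ twice and using $\mathsf D_Y^2S_j\ge0$,
$$\lambda\,\mathsf D_Y^2X_n\ge\sum_{k<j<n}T_{nj}(\mu)\,T_{jk}(\lambda)^2\,\varphi''(S_j). \tag{8}$$

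**Step 3: the bias from equilibrium.** We claim that $\mathbb E\varphi''(S_j)\ge c$ when the chain starts at time $k+1$ from the variable $z^s$ of step $k$.

Under $\pi$, integration by parts gives $\mathbb E(X^2+Y^2)\le4$. It also shows that the two components of $g$ have second moments at most $\mu$ and $\lambda$. Since $\lambda\alpha\le1$ and $\sqrt\lambda\beta\le1$, the coordinates $X,Y$ and the velocity of $z^s$ have $L^2$ norm at most $C$.

For $a\in\{\mu,\lambda\}$, Lemma 7 gives $P\le1$ and $\sqrt a\,Q\le1$. To bound the noise, apply Lemma 10 at each step to quadratic functions. It shows that the Gaussian chain of curvature $a$, started in equilibrium, has
$$a\,\mathbb Ex_j^2=1+\sum_lT_{jl}(a)^2\le2 .$$
So the noise parts of $\ell^X_j$ and $\ell^Y_j$ have variance at most $2$, and $\|\ell^X_j\|+\|\ell^Y_j\|\le C$.

Now $|\varphi(t)|\le|t|/4$ and $\sum_lT_{jl}\le1$. Thus (7) gives $\max_j\|S_j\|\le C+\frac12\max_j\|S_j\|$. Chebyshev's inequality proves the claim.

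Apply Lemma 10 to $U_{k+1}$ and sum over $k$. We have $\mathsf D^2U_{k+1}\succeq0$ and $\nabla^2f\succeq\operatorname{diag}(0,\lambda/2)$, so (8) yields
$$\mathbb E_{p^*}U_0-\mathbb E_\pi X\ge c\,\Theta_n . \tag{9}$$

**Step 4: the initial condition.** Run (7) from $z=(x,v)$ and from $0$ with the same noise. By induction, the absolute differences are bounded by the solution of (7) with no noise, with $\varphi(t)$ replaced by $t/4$, and with the entries of $z$ replaced by their absolute values.

That solution is the noiseless chain for the quadratic $\frac12(X^2+Y^2)-\frac18(X+Y)^2$, whose Hessian in $x$ has spectrum in $[m,\lambda]$. Diagonalize it and use (5) and Lemma 7. Its position at time $n$ has norm at most $\mathcal E_n(|x|+2|v|/\sqrt\Lambda)$. Multiplying by $\sqrt\mu$ and averaging over $z\sim p^*$ gives
$$|\mathbb E_{p^*}U_0-U_0(0)|\le C\mathcal E_n .$$
Together with (6) and (9), this proves the theorem. ∎

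**Lemma 11.** *If $\mathcal E_n\le1/4$, then $\Theta_n\ge(\lambda-\mu)/(16\mu n)$. If the parameters are constant and $A(\mu)^n,A(\lambda)^n\to0$, then $\lim_n\Theta_n\ge\eta\lambda/4$.*

*Proof.* At curvature $\lambda$, the numbers $P_{jk}$ increase to $1$ in $k$, with increments $T_{jk}$. Hence
$$\sum_{k<j}T_{jk}\sqrt{P_{j,k+1}}\ \ge\ \tfrac12\sum_{k<j}\big(P_{j,k+1}^2-P_{jk}^2\big)\ \ge\ \tfrac12(1-P_{j0}). \tag{10}$$
Apply (4), with $a=\mu$ and $F=-(\lambda/\mu-1)x$, to the noiseless chain of curvature $\lambda$ started from $(1,0)$ at time $k$. This gives
$$\sum_{k\le j<n}T_{nj}(\mu)P_{jk}(\lambda)=\frac{\mu}{\lambda-\mu}\big(P_{nk}(\mu)-P_{nk}(\lambda)\big)\le\frac\mu{\lambda-\mu}\le\frac14 . \tag{11}$$
By (11), the Cauchy–Schwarz inequality and (10),
$$\frac{n\mu}{\lambda-\mu}\,\Theta_n\ge\Theta_n\sum_{k<j<n}T_{nj}(\mu)P_{j,k+1}(\lambda)\ge\frac14\Big(\sum_{j<n}T_{nj}(\mu)\big(1-P_{j0}(\lambda)\big)\Big)^2 .$$
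By (11) and (5), the last sum is at least $1-P_{n0}(\mu)-\frac14\ge\frac12$. This proves the first claim.

For constant parameters, $\sum_{k<j}T_{jk}(\lambda)^2$ increases in $j$ to a limit $\Theta$. The weights $T_{nj}(\mu)$ depend only on $n-j$ and their sum tends to $1$, so $\Theta_n\to\Theta$. By (10) and Cauchy–Schwarz, $\Theta\sum_{i\ge0}P_{i0}(\lambda)\ge1/4$. Summing (2) without noise gives $\eta\lambda\sum_{i\ge0}P_{i0}(\lambda)=1$. ∎

## 5 Discretization Bias at Low Friction

At low friction the weights $T_{jk}$ change sign, and the convexity argument fails. We instead build a target on which the excess temperature determines the mean of a slow coordinate.

**Theorem 12.** *There is an absolute constant $c_0\le1/6$ such that, under the hypotheses of Theorem 1, $\gamma^2\le c_0L$ implies $\eta L\le C\bar\varepsilon$.*

Set $\mu=2m$ and $\lambda=c_0L\ge\mu$. Split $x=(x_X,x_Y)\in\mathbb R\times\mathbb R^{d-1}$, and split $v$ and $g$ in the same way. Put $Z=(X,Y)=(\sqrt\mu\,x_X,\sqrt\lambda\,x_Y)$.

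We start from the barrier of the Lorentz cone, with a linear term added:
$$G_0(z)=z_1-\tfrac12\log\big((1+z_1)^2-|z'|^2\big),\qquad z=(z_1,z').$$
It agrees with $|z|^2/2$ to second order at $0$. On $|z|\le1/4$ its third derivative has operator norm at most $C$. Let $\chi$ be a smooth radial cutoff at scale $r$, equal to $1$ on $|z|\le r$ and to $0$ on $|z|\ge2r$. For a small absolute constant $r\le1/8$, the function
$$G=\tfrac12|z|^2+\chi\cdot\big(G_0-\tfrac12|z|^2\big)$$
satisfies $\frac12I\preceq\nabla^2G\preceq\frac32I$ and has third derivative bounded by $C$. Our target is
$$f(x)=R^2G(Z/R),\qquad R=K\sqrt d, \tag{12}$$
where $K\ge3/r$ is a large absolute constant. Then $f\in\mathcal F$ and $x^*=0$. Until $K$ and $c_0$ are fixed below, the constants $C$ do not depend on them.

Under $\pi$ the vector $Z$ is $\frac12$-strongly log-concave with mode $0$. Integration by parts, the Poincaré inequality and Gaussian concentration [17] give
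$$\mathbb E_\pi|Z|^2\le2d,\qquad \operatorname{Var}_\pi X\le2,\qquad \mathbb E_\pi\big[|Z|^2;\,|Z|>3\sqrt d\big]\le Cd\,e^{-c_1d}, \tag{13}$$
where $c_1>0$ is a small absolute constant.

Define $\psi_1$ and $\psi_2$ by
$$\langle x,\nabla f\rangle=RX-R\,\partial_Xf+\psi_1,\qquad 2f=RX-R\,\partial_Xf+\psi_2 . \tag{14}$$
As functions of $Z$, both vanish together with their gradients at $0$, and both have Hessian bounded by $C$. Homogeneity of the barrier gives $(1+z_1)\partial_1G_0+\langle z',\nabla_{z'}G_0\rangle=z_1$. Therefore
$$\psi_1=0\quad\text{on } \{|Z|\le rR\}.$$
The function $\psi_2$ is needed only in Appendix B.

**Lemma 13.** *Let $W_2(\nu,\pi)\le\bar\varepsilon\sqrt{d/m}$ with $\bar\varepsilon\le1$, and write $[\Phi]=\mathbb E_\nu\Phi-\mathbb E_\pi\Phi$. Then $|[X]|\le\sqrt{2d}\,\bar\varepsilon$ and $\mu\,|[\,|x|^2]|\le Cd\bar\varepsilon$. If $\bar\varepsilon\le1/\kappa$, then*
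$$|[\psi_1]|\le Cd\bar\varepsilon\big(1+\sqrt{\kappa e^{-c_1d}}\big),\qquad |[\psi_2]|\le Cd\bar\varepsilon\big(1+\sqrt{\kappa/d}\big).$$

*Proof.* An optimal coupling moves $X$ by at most $\sqrt{2d}\,\bar\varepsilon$ in $L^2$, and $Y$ by at most $\sqrt{\kappa d}\,\bar\varepsilon$. Together with $\mathbb E_\pi|x|^2\le d/m$, this coupling gives the first two claims. Taylor's formula and $\|\partial_X\psi_i\|_{L^2(\pi)}\le C\sqrt d$ give
$$|[\psi_i]|\le Cd\bar\varepsilon+\|\nabla_Y\psi_i\|_{L^2(\pi)}\sqrt{\kappa d}\,\bar\varepsilon+C\kappa d\bar\varepsilon^2 .$$
By (13), $\|\nabla_Y\psi_1\|_{L^2(\pi)}^2\le Cde^{-c_1d}$.

On $\{|Z|\le rR\}$, put $z_1=X/R$ and $p=\partial_Xf/R$. The argument of the logarithm in $G_0$ equals $(1+z_1)/(1-p)$, so
$$\psi_2=R^2\big(z_1-\log(1+z_1)+p+\log(1-p)\big).$$
Hence $|\nabla_Y\psi_2|\le C|\partial_Xf|$ there. Since $\mathbb E_\pi(\partial_Xf)^2=\mathbb E_\pi\partial_X^2f\le\frac32$, (13) gives $\|\nabla_Y\psi_2\|_{L^2(\pi)}\le C$. ∎

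*Proof of Theorem 12.* Put $\theta=\eta\lambda$ and $\omega=\gamma\delta$. By Lemma 8, $\theta\le6c_0$. Since $\gamma^2\le\lambda$,
$$\omega\le\theta,\qquad \lambda\delta^2=\omega\theta\le\theta^2 . \tag{15}$$

**Step 1: an invariant law.** Run the chain for (12) from $(0,0)$. By hypothesis, $\|x_n\|$ is bounded. Since $\rho<1$, so is $\|v_n\|$. The chain is Feller, so a weak limit point $\nu$ of the averaged laws is invariant, and it has finite second moments. By convexity and lower semicontinuity of $W_2^2$, its position marginal is within $\bar\varepsilon\sqrt{d/m}$ of $\pi$.

Below, $\mathbb E$ refers to one step $(x,v)\mapsto(x^+,v^+)$ started from $\nu$. For small $c_0$ and large $K$, Lemma 14 in Appendix A gives
$$\mathbb E|Z|^2\le Cd,\qquad \mathbb E|\psi_1|\le Cd(\bar\varepsilon^2+e^{-c_1d}). \tag{16}$$
In particular $\mathbb E|g|^2\le C\lambda d$.

**Step 2: stationarity identities.** By (2), $\mathbb Eg=0$. Let $b\in\{X,Y\}$ be a block, of dimension $d_b$. Stationarity of $|x_b+v_b/\gamma|^2$ and of $|v_b|^2$ gives
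$$\mathbb E\langle x_b,g_b\rangle-d_b=\tfrac\eta2\,\mathbb E|g_b|^2-\tfrac1\gamma\,\mathbb E\langle v_b,g_b\rangle, \tag{17}$$
$$(1-\rho^2)(\mathbb E|v_b|^2-d_b)=\beta^2\,\mathbb E|g_b|^2-2\rho\beta\,\mathbb E\langle v_b,g_b\rangle .$$
Eliminate $\mathbb E\langle v_b,g_b\rangle$. The resulting coefficient of $\mathbb E|g_b|^2$ is $\beta(\beta-\rho\delta)\ge0$, so
$$\mathbb E|v_b|^2-d_b\ge\frac{2\rho}{1+\rho}\big(\mathbb E\langle x_b,g_b\rangle-d_b\big). \tag{18}$$

Let $D=f(x^+)-f(x)-\langle g,x^+-x\rangle$. Strong convexity in $Z$ gives $D\ge\frac\lambda4|x_Y^+-x_Y|^2$. Stationarity of $f$ gives $\beta\,\mathbb E\langle v,g\rangle=\alpha\,\mathbb E|g|^2-\mathbb ED$. Substitute this into the sum of (17) over the two blocks:
$$\mathcal V:=\mathbb E\langle x,g\rangle-d=\frac{\mathbb ED}{1-\rho}-\Big(\frac{\alpha}{1-\rho}-\frac\eta2\Big)\mathbb E|g|^2 .$$
The last coefficient equals $\gamma^{-2}(\frac\omega2\coth\frac\omega2-1)$, which is at most $\delta^2/12$. By (15),
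$$\mathcal V\ge\mathbb ED/\omega-C\theta^2d . \tag{19}$$

**Step 3: a lower bound on $\mathcal V$.** Taking expectations in (14) under $\pi$ gives $R\,\mathbb E_\pi X=d-\mathbb E_\pi\psi_1$. So $|\mathbb E_\pi X|\le C\sqrt d/K$. By (13) and the bound on $W_2$, under $\nu$ we have
$$\|X\|\le C\sqrt d\,\big(K^{-1}+d^{-1/2}+\bar\varepsilon\big).$$
Also $|\mathbb E\,x_Xg_X|\le\frac32\|X\|\|Z\|$, and $\mathcal V\ge-C\theta^2d$ by (19). Thus (18) with $b=Y$ gives
$$\mathbb E|v_Y|^2\ge d-1-Cd\big(\theta^2+K^{-1}+d^{-1/2}+\bar\varepsilon\big)\ge d/2,$$
provided $K$ and $d$ are large and $c_0$ and $\bar\varepsilon$ are small. Since $\beta\ge\delta/2$,
$$\mathbb E|x^+_Y-x_Y|^2\ge\tfrac12\beta^2\,\mathbb E|v_Y|^2-\alpha^2\,\mathbb E|g|^2\ge\delta^2d\big(\tfrac1{16}-C\theta^2\big).$$
Now fix $K$ large and $c_0$ small. Then (15) and (19) give $\mathcal V\ge\theta d/100$.

**Step 4: an upper bound on $\mathcal V$.** The function $\partial_Xf$ has mean zero under both $\nu$ and $\pi$. So (14) gives
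$$\mathcal V=R[X]+[\psi_1].$$
By Lemma 13 the first term is at most $Cd\bar\varepsilon$. The hypothesis on $d$ ensures $e^{-c_1d}\le\max\{1/\kappa,\bar\varepsilon\}$. If $\bar\varepsilon\ge1/\kappa$, then (13) and (16) give $|[\psi_1]|\le Cd\bar\varepsilon$. If $\bar\varepsilon<1/\kappa$, Lemma 13 gives the same bound. Comparing with Step 3 yields $\theta\le C\bar\varepsilon$. ∎

## 6 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* We first show that $\eta L\le C\bar\varepsilon$. If $\gamma^2\le c_0L$, this is Theorem 12. Otherwise take $\Lambda=c_0L$. Then $\Lambda\ge60m$ for large $\kappa$, and $\eta\le6/L\le1/\Lambda$ by Lemma 8. Lemma 11 and Theorem 9 give
$$\eta\Lambda/24\le\lim_n\Theta_n\le C\bar\varepsilon .$$
In both cases, Lemma 8 gives
$$N\ge\frac1{32m\eta}\log\frac1{\bar\varepsilon}\ge\frac{c\kappa}{\bar\varepsilon}\log\frac1{\bar\varepsilon}.\qquad∎$$

*Proof of Theorem 4.* Either $\mathcal E_n>1/4$, or Theorem 9 and Lemma 11 give $\mathcal E_n\ge c\,\Theta_n\ge c\Lambda/(mn)$. ∎

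## 7 Conclusion

With its best constant tuning, the algorithm of [1] needs $\Theta(\kappa\bar\varepsilon^{-1}\log\bar\varepsilon^{-1})$ steps, a rate that overdamped Langevin MCMC already attains. The replacement of $\kappa^2$ by $\kappa$ proposed in [1] is therefore the most that can hold. The dependence on $d$ and $\varepsilon$ cannot be improved by any equation of the form (3).

Our results do not cover every schedule. We have not proved the product bound $\kappa/\bar\varepsilon$ for time-varying friction far below $\sqrt L$, for low-friction schedules designed for a single horizon, or for schedules with very long steps. We also prove the matching upper bound only at large friction, and not at the friction used in [1].

## Appendix A. Controlling the Energy

**Lemma 14.** *Consider the target (12) with $\gamma^2\le\lambda$, $\theta=\eta\lambda\le c$ and $K\ge C$. Let $\nu$ be an invariant law with finite second moments whose position marginal is within $\bar\varepsilon\sqrt{d/m}$ of $\pi$, where $\bar\varepsilon\le1$. Then (16) holds, with constants independent of $K$.*

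*Proof.* Let $\mathcal N=|Z|^2+|v|^2$ and
$$H=f+\tfrac12|v|^2+\tfrac\gamma4\langle x_Y,v_Y\rangle .$$
Since $\gamma|x_Y|\le|Y|$, we have $\mathcal N/8\le H\le\mathcal N$. The Hessian of $H$ in $(Z,v)$ has norm at most $2$.

**Step 1: the noiseless step.** Expand, using (15) and $|g|\le\frac32\sqrt\lambda|Z|$. The change in $f+\frac12|v|^2$ is at most
$$-\tfrac{1-\rho^2}2|v|^2+\beta(1-\rho)\langle v,g\rangle+\big(\tfrac{\beta^2}2-\alpha\big)|g|^2+\tfrac{3\lambda}4|\beta v-\alpha g|^2\le-\omega|v|^2+C\omega\theta\mathcal N .$$
The change in $\gamma\langle x_Y,v_Y\rangle$ is at most
$$\omega\big(|Y||v|+|v|^2-\langle Y,\nabla_Yf\rangle\big)+C\omega\theta\mathcal N .$$
We have $|Y||v|\le\frac14|Y|^2+|v|^2$. Also $|\nabla_Zf-Z|\le|Z|/2$, so $\langle Y,\nabla_Yf\rangle\ge\frac12|Y|^2-\frac14X^2$. Hence the change in $H$ is at most
$$-\tfrac\omega{16}\mathcal N+\tfrac\omega8X^2+C\omega\theta\mathcal N .$$

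**Step 2: the noise.** In the coordinates $(Z,v)$, the noise $\zeta$ has covariance at most $3\omega I$. It adds at most $\langle a,\zeta\rangle+|\zeta|^2$ to $H$, where $a$ is the gradient of $H$ after the noiseless step and $|a|^2\le C\mathcal N$. For small $s>0$, Cauchy–Schwarz gives
$$s^{-1}\log\mathbb E\,e^{s\langle a,\zeta\rangle+s|\zeta|^2}\le Cs\omega\mathcal N+C\omega d .$$
Fix a small absolute constant $s$. For small $\theta$ we obtain an absolute constant $C_1$ with
$$s^{-1}\log\mathbb E[e^{sH^+}\mid x,v]\le\big(1-\tfrac\omega{32}\big)H+\tfrac\omega{32}\,C_1(d+X^2). \tag{20}$$
Jensen's inequality and stationarity give $\mathbb E_\nu H\le C_1(d+\mathbb E_\nu X^2)\le Cd$. This is the first bound in (16).

**Step 3: the tail.** Let $t_0=20C_1d$ and $\Phi(t)=s^{-1}\log(1+e^{s(t-t_0)})$. This function is increasing, convex and 1-Lipschitz in $t$, and it is concave as a function of $e^{st}$. So (20) implies
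$$\mathbb E[\Phi(H^+)\mid x,v]\le\big(1-\tfrac\omega{32}\big)\Phi(H)+\tfrac\omega{32}\,\Phi\big(C_1(d+X^2)\big).$$
Use stationarity, then an optimal coupling with $\pi$, then (13), taking $c_1\le sC_1$:
$$\begin{aligned}\mathbb E_\nu\Phi(H)&\le\mathbb E_\nu\Phi\big(C_1(d+X^2)\big)\\&\le\mathbb E_\pi\Phi\big(C_1(d+2X^2)\big)+4C_1d\bar\varepsilon^2\le Cd(e^{-c_1d}+\bar\varepsilon^2).\end{aligned}$$
Take $r^2K^2\ge320C_1$. Where $\psi_1\ne0$ we have $H\ge r^2R^2/8\ge2t_0$, and so $\Phi(H)\ge H/2$. Thus $|\psi_1|\le C\Phi(H)$ everywhere, which gives the second bound in (16). ∎

## Appendix B. Vanishing Step Sizes

*Proof of Theorem 5.* Suppose that $\mathcal E_n\le B/n$ for all large $n$. We show that $B\ge c\kappa$.

Let $t_n=\sum_{k<n}\delta_k$. Then $t_n\to\infty$. Otherwise $P_{n0}(a)$ would converge locally uniformly to an entire function of $a$ that equals $1$ at $a=0$ and, by (5), vanishes on $[m,L]$.

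Use the target (12), started at $(0,0)$, and interpolate the chain by (1) with the gradient frozen. For $t_n\le t<t_{n+1}$ write $\underline t=t_n$, $\delta(t)=\delta_n$ and $\mathcal E(t)=\mathcal E_n$. Put $[\Phi]_t=\mathbb E\Phi(x_t)-\mathbb E_\pi\Phi$ and $\mathcal D=\partial_t^2+\gamma\partial_t$. The symbols $O$ and $o$ refer to $t\to\infty$ with all parameters fixed. The constants $c,C$ remain absolute.

**Step 1: qualitative convergence.** The norms $\|x_t\|$ and $\|v_t\|$ are bounded, and the law of $x_t$ tends to $\pi$ in $W_2$. If $\Phi$ has bounded Hessian, then $[\Phi]_t\to0$ and its second time derivative is bounded. Its first derivative therefore tends to $0$, and
$$[\Phi]_t=[\Phi]_{\underline t}+o(\delta(t)). \tag{21}$$
Next,
$$\tfrac12\mathcal D\,\mathbb E|x_Y|^2=\mathbb E|v_Y|^2-(d-1)+o(1).$$
The integral of the left side over $[t,t+s]$ tends to $0$ for each fixed $s$. Since $\mathbb E|v_Y|^2$ is Lipschitz in time, it follows that $\mathbb E|v_Y|^2\to d-1$.

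**Step 2: moment equations.** Let $\mathcal K=\mathbb E|v_t|^2-d$. Itô's formula and (21) give
$$\mathcal D[X]=-\mu[\partial_Xf]+o(\delta),\qquad \tfrac12\mathcal D[\,|x|^2]=\mathcal K-[\langle x,\nabla f\rangle]+o(\delta). \tag{22}$$
In the second equation we used
$$\mathbb E\langle x_t-x_{\underline t},\nabla f(x_{\underline t})\rangle=[f]_t-[f]_{\underline t}+O(\delta^2)=o(\delta).$$
The energy balance is
$$\partial_t\big(\tfrac12\mathcal K+[f]\big)+\gamma\mathcal K=\mathbb E\langle v_t,\nabla f(x_t)-\nabla f(x_{\underline t})\rangle\ge\tfrac{\lambda d}4(t-\underline t)-o(\delta). \tag{23}$$
The inequality uses $\|x_t-x_{\underline t}-(t-\underline t)v_t\|=O(\delta^{3/2})$, the lower bound on the Hessian, and Step 1.

Call a function of time *small* if its absolute value is at most $Cd\,\mathcal E(t)+o(\delta(t))$. By Lemma 13, (21) and $d\ge\kappa$, the functions $R[X]$, $\mu[\,|x|^2]$, $[\psi_1]$ and $[\psi_2]$ are small. By (14) and (22), both $[f]$ and $\mathcal K$ have the form $s_1+\mu^{-1}\mathcal Ds_2$ with $s_1,s_2$ small.

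**Step 3: a recursion for the step sizes.** Set $\tau=\gamma/m+1/\sqrt m$. Then
$$\gamma+\tau^{-1}\le m\tau,\qquad \tau^{-2}+\gamma\tau^{-1}\le\mu .$$
Let $S_j$ be the sum of $\delta_k^2$ over the $k$ with $t_k\in[j\tau,(j+1)\tau)$. For large $j$, Cauchy–Schwarz shows that there are at least $\tau^2/(4S_j)$ such indices. Hence
$$\mathcal E(t)\le4BS_j/\tau^2\qquad\text{for }t\ge(j+\tfrac32)\tau. \tag{24}$$

Take a smooth function $\chi_j\ge0$ that equals $1$ on $[j\tau,(j+\frac54)\tau]$ and is supported in $[(j-\frac12)\tau,(j+\frac32)\tau]$, with $|\chi_j^{(i)}|\le C\tau^{-i}$ for $0\le i\le3$. Integrate (23) against $\chi_j$ and move all derivatives onto $\chi_j$. By Step 2,
$$\tfrac18\lambda d\,S_j\le Cm\tau^2d\,\sup_{\operatorname{supp}\chi_j}\mathcal E+o(S_{j-1}+S_j+S_{j+1}).$$
Apply (24) with index $j-2$, and let $S_j^*=\sup_{i\ge j}S_i$. For large $j$ we get
$$S_j^*\le(C_2B/\kappa)\,S^*_{j-2},$$
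where $C_2$ is absolute. If $C_2B\ge\kappa$ we are done. Otherwise define $\sigma>0$ by $e^{-2\sigma\tau}=C_2B/\kappa$. Then (24) gives $\mathcal E_n=O(e^{-\sigma t_n})$.

**Step 4: comparison with a Gaussian.** It remains to show that $\sigma\tau\le C$.

If $\gamma\ge4\sqrt m$, Lemma 7 and (5) give $\mathcal E_n\ge e^{-4mt_n/\gamma}$. So $\sigma\tau\le5$.

If $\gamma<4\sqrt m$, consider the noiseless scalar chain of curvature $m$ started from $(1,0)$. By (5), $x_n=O(e^{-\sigma t_n})$, and hence $v_n\to0$. By (2),
$$x_n+v_n/\gamma=m\sum_{k\ge n}\eta_kx_k=O(e^{-\sigma t_n}).$$
So the whole state is $O(e^{-\sigma t_n})$. In the coordinates $(\sqrt m\,x,v)$, the matrix $A_k(m)$ is within $7\sqrt m\,\delta_k\le\frac12$ of the identity. The state therefore has norm at least $\sqrt m\,e^{-14\sqrt m\,t_n}$. This gives $\sigma\le14\sqrt m$ and $\sigma\tau\le70$. ∎

## Appendix C. Analysis of Other Langevin Equations

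*Proof of Theorem 6.* Let $J:x\mapsto(x,0)$ and $\Pi=I-JJ^\top$. For one step with matrix $M$, put
$$S_t=e^{-tM\Pi},\qquad F_t=\int_0^tS_sMJ\,ds,\qquad \Gamma_t=\int_0^tS_s(M+M^\top)S_s^\top ds .$$
The step is $w\mapsto Aw+N(0,\Gamma_1)$, where $A=S_1-mF_1J^\top$. We have $S_tJ=J$ and
$$S_t\Pi S_t^\top+\Gamma_t-\Pi=F_tJ^\top+JF_t^\top,$$
because both sides vanish at $t=0$ and have the same derivative. For $\Sigma=JJ^\top/m+\Pi$, it follows that
$$A\Sigma A^\top+\Gamma_1=\Sigma+mF_1F_1^\top,\qquad mF_1=J-AJ .$$
Let $P_k=J^\top A_{n-1}\cdots A_kJ$, with $P_n=I$. The initial covariance is $\Sigma-JJ^\top/m$, so iterating gives
$$m\operatorname{Cov}(x_n)=I-P_0P_0^\top+\sum_{k<n}(P_{k+1}-P_k)(P_{k+1}-P_k)^\top .$$
The mean of $x_n$ is $P_0x_0$, so $P_0$ has operator norm at most $\bar\varepsilon$. The $n$ increments sum to $I-P_0$. Take traces and apply Cauchy–Schwarz:
$$(1+\bar\varepsilon)^2\ge\frac md\,\mathbb E|x_n|^2\ge1-\bar\varepsilon^2+\frac{(1-\bar\varepsilon)^2}{n}.$$
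Rearranging proves the theorem. ∎

## Appendix D. The Matching Upper Bound

Overdamped Langevin MCMC is the recursion $\bar x_{k+1}=\bar x_k-\eta_k\nabla f(\bar x_k)+N(0,2\eta_kI)$. For $\eta_k\le1/L$, each step contracts $W_2$ by the factor $1-m\eta_k$.

**Theorem 15** (Theorem 1 in [4]). *For $f\in\mathcal F$ and constant $\eta\le1/L$, the invariant law $\hat\pi$ of this recursion satisfies $W_2(\hat\pi,\pi)\le6\eta L\sqrt{d/m}$.*

*Proof of Proposition 2.* Measure errors in units of $\sqrt{d/m}$. The initial error is at most $2$. By Theorem 15, $n$ overdamped steps of size $\eta$ turn an error $E$ into at most $e^{-m\eta n}E+12\eta L$.

With $\eta=\bar\varepsilon/(48L)$, the error is at most $\bar\varepsilon/2$ for all $n\ge48\kappa\bar\varepsilon^{-1}\log(8/\bar\varepsilon)$.

For the decreasing schedule we use the halving scheme of [1]. In epoch $i\ge1$, take $\lceil12\kappa2^i\log4\rceil$ steps with $\eta=2^{-i}/(12L)$. By induction, the error is at most $2^{1-i}$ at the end of epoch $i$, and at most $5\cdot2^{-i}$ during it. So the error after $n$ steps is at most $C\kappa/n$.

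Now run Algorithm 1 with $\delta_k=\gamma\eta_k$, and drive $\bar x_k$, started at $x_0$, by the noise in (2). Let $V=\max_{k\le n}\|v_k\|$ and $\Delta_k=\|x_k+v_k/\gamma-\bar x_k\|$. Then $\Delta_0=0$ and
$$\Delta_{k+1}\le(1-m\eta_k)\Delta_k+\eta_kLV/\gamma .$$
Hence $\Delta_k\le\kappa V/\gamma$ and $\|x_k-\bar x_k\|\le2\kappa V/\gamma$ for $k\le n$.

The inequality $\|\bar x_{k+1}-x^*\|^2\le(1-m\eta_k)\|\bar x_k-x^*\|^2+2\eta_kd$ gives $\|\bar x_k-x^*\|^2\le2d/m$. The velocity recursion then gives
$$V\le\sqrt d+\frac1\gamma\max_{k<n}\|g_k\|\le\sqrt d+\frac L\gamma\Big(\sqrt{\frac{2d}m}+\frac{2\kappa V}\gamma\Big).$$
Since $\gamma\ge8\kappa\sqrt m/\bar\varepsilon$, we get $V\le2\sqrt d$. Therefore $\|x_n-\bar x_n\|\le\frac{\bar\varepsilon}2\sqrt{d/m}$ for every $n$, and both claims follow. ∎
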